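# Nearly optimal line spectral denoising from arbitrary time samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sum of $K$ complex sinusoids is observed at $M$ arbitrary instants in white Gaussian noise of known variance $\sigma^2$. We construct a polynomial-time estimator whose total mean squared error at these instants is at most $K\sigma^2n^{o(1)}$. Here $n$ bounds $M$, $K$, the time-bandwidth product and the signal-to-noise ratio. In general no estimator can improve on the order $K\sigma^2$. The bound holds for every set of instants and every set of frequencies, with no separation or coherence condition. The amplitudes must be independent and random. Uniform phases with arbitrary moduli suffice, and so does a Gaussian perturbation of arbitrary amplitudes by a fixed percentage. The estimate has at most $Kn^{o(1)}$ spectral lines on average. In the same model, atomic norm denoising can incur an error of order $M\sigma^2$ with only two sinusoids. The upper bound extends to sparse regression with an arbitrary design matrix and an arbitrary support.**

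***Index Terms*—Line spectrum, irregular sampling, denoising, sparse regression, smoothed analysis, SPICE.**

## I. Introduction

### A. Problem statement and the main contribution

Let $0=t_1\le\cdots\le t_M$ be real sampling instants. As in Mahata and Hyder [1], time is scaled so that the frequency band is $[-1/2,1/2]$, which makes $t_M$ the time-bandwidth product. Put
$$\gamma(f)=[\,\mathrm e^{\mathrm i2\pi ft_1}\ \cdots\ \mathrm e^{\mathrm i2\pi ft_M}\,]^{\mathsf T}.$$
We observe
$$\hat y=y+e,\qquad y=\sum_{k=1}^Ka_k\gamma(f_k),\qquad e\sim\mathcal{CN}(0,\sigma^2I).\tag{1}$$
The frequencies $f_k$ are unknown points of the band. Throughout, $\|\cdot\|$ is the Euclidean norm and $^*$ is the conjugate transpose.

If the frequencies were known, least squares would estimate $y$ with mean squared error at most $K\sigma^2$. Penalized least squares over a fine frequency grid comes within a logarithmic factor of this for any instants [2], but the search takes time exponential in $K$. The convex programs of [1] accept any instants and are tractable, and their accuracy is assessed there by simulation. We ask whether one method can have all three properties: arbitrary instants, polynomial running time, and nearly optimal accuracy.

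Our structural assumption concerns only the amplitudes. Let
$$a_k=m_k+s_k\xi_k,\qquad \kappa=\sum_{k=1}^K\Big(1+\frac{|m_k|}{s_k}\Big),\tag{2}$$
where $m_k\in\mathbb C$ and $s_k>0$ are arbitrary and unknown. The $\xi_k$ are independent of each other and of $e$. Each is uniform on the unit circle, standard complex Gaussian, or standard real Gaussian.

Random phases with arbitrary moduli correspond to $m_k=0$, and then $\kappa=K$. Arbitrary amplitudes perturbed by a relative amount $\rho$ give $\kappa=K(1+1/\rho)$.

Let $n$ be an integer such that
$$t_M,\ M,\ K\le n,\qquad |m_k|+s_k\le n\sigma\quad\text{for all }k.\tag{3}$$

**Theorem 1.** *There are absolute constants $C,n_0$ and a randomized algorithm with the following properties. Its input is $\hat y$, the instants, $\sigma$ and $n\ge n_0$. Under (1)–(3) its expected number of arithmetic operations is polynomial in $n$. It returns a line spectrum $\tilde y=\sum_{l=1}^{\hat K}\hat a_l\gamma(\hat f_l)$ such that*
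$$\mathbb E\hat K\le\kappa\Gamma,\qquad \mathbb E\|\tilde y-y\|^2\le\kappa\Gamma\sigma^2,$$
*where*
$$\Gamma=\exp\{C(\ln n)^{2/3}(\ln\ln n)^{1/3}\}=n^{o(1)}.$$
*This holds for all instants and all frequencies. The expectation is over the amplitudes, the noise and the algorithm.*

Arbitrary instants may alias frequencies exactly, so no general theorem can promise to identify each $f_k$. The algorithm does, however, confine the frequencies to a set of controlled measure. Let $\nu$ be the largest number of instants in a closed interval of length one.

**Theorem 2.** *Under the same assumptions, the algorithm also returns a matrix $R\succeq I$ for which the set*
$$\mathcal U=\{f\in[-1/2,1/2]:\ \gamma^*(f)R^{-1}\gamma(f)\le M/2\}$$
*and its Lebesgue measure $|\mathcal U|$ satisfy*
$$\Pr(f_k\notin\mathcal U)\le\frac{\Gamma\sigma}{s_k\sqrt M}\quad\text{for each }k,\qquad \mathbb E|\mathcal U|\le\frac{\nu\kappa\Gamma}{M}.$$

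The first bound involves the other sinusoids only through $n$. They may be much stronger than the $k$-th one and arbitrarily close to it.

The results have limitations. The factor $\Gamma$ is smaller than every power of $n$, but it is not polylogarithmic. The estimate may contain more than $K$ lines. The algorithm uses a very fine internal grid and is not proposed as a practical implementation.

### B. Contributions relative to the literature

Atomic norm denoising satisfies an error bound of order $\sigma\sqrt{M\ln t_M}\sum_k|a_k|$ [3], [4]. This bound grows linearly with the amplitudes and is uninformative at high signal-to-noise ratio. The rate $K\sigma^2\ln M$ is known for complete uniform samples and separated frequencies [5]. Exact recovery is known for random subsets of a uniform grid under a similar separation [6].

Separation can be avoided on a complete uniform grid by using shift invariance [7], [8]. It can also be avoided when the algorithm chooses its own instants [9], [10]. These results do not cover a prescribed arbitrary set of instants.

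After discretization, (1) is a sparse regression problem whose design may be severely ill conditioned. Efficient methods are known under coherence conditions [11], and when the design covariance has few outlying eigenvalues [12]. The closest result we know is that of Chandrasekaran, Meka and Stavropoulos [13]. It allows any design, requires a random support, and has a sample complexity polynomial in $K$. Theorem 3 below allows any design and any support, and is linear in $K$. In exchange it needs random amplitudes, a polynomial signal-to-noise ratio, and the factor $\Gamma$.

For worst-case designs and coefficients there is evidence of computational hardness [14], [15]. Theorem 3 is thus a smoothed analysis in the sense of [16]. To our knowledge, no polynomial-time estimator was known to come within $n^{o(1)}$ of the rate $K\sigma^2$ for all designs and supports, even with Gaussian amplitudes.

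Several ingredients are borrowed:

- The covariance model and its repeated use for whitening come from SPICE, LIKES and IAA [17]–[19]. Combining SPICE with basis pursuit denoising (BPDN) is proposed in [1].
- Our balancing step is a regularized form of Forster's scaling [20], and the multiplicative updates follow Clarkson [21].
- Splitting a Gaussian observation into independent copies is a form of data fission [22]. Adding noise so that data can be reused is the principle of [23].
- The final sparsification is ridge leverage score sampling [24].

The new step is Lemma 2. It shows that the algorithm cannot learn much about an amplitude without also raising the priority of the corresponding frequency.

## II. Theory

### A. An estimator for an arbitrary dictionary

Normalize $\sigma=1$. Let $g_1,\dots,g_N\in\mathbb C^M$ be any unit vectors, and suppose that
$$\hat y=y+e,\qquad y=\sum_{k=1}^Ka_kg_{i_k},\qquad M,K\le N,\qquad |m_k|+s_k\le N.\tag{4}$$
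The indices $i_k$ are arbitrary and may repeat. The amplitudes obey (2), and $N$ exceeds an absolute constant. Define
$$L=\ln N,\qquad \lambda=L^{2/3}(\ln L)^{1/3},\qquad \Lambda=\mathrm e^{\lambda},\qquad b=\mathrm e^{\lambda^2/L},$$
$$\theta=5\sqrt L,\qquad J=1+\lceil 2L/\ln b\rceil,\qquad \tau_r^2=Jb^{J-r}.$$
Then $J=O(\lambda/\ln L)$, $b\le\Lambda$, $\tau_1\ge N$ and $\tau_J^2=J$.

The algorithm keeps a *power* $p_i$ and a *budget* $q_i$ for each atom. Both start at $1/N$ and never decrease. The current powers determine
$$R=I+\sum_ip_ig_ig_i^*,\qquad \ell_i=g_i^*R^{-1}g_i.$$
Note that
$$0<\ell_i\le1,\qquad p_i\ell_i<1,\qquad \sum_ip_i\ell_i=\operatorname{Tr}(I-R^{-1}).\tag{5}$$
Thus $p_i\ell_i$ is the share of atom $i$ in the effective dimension of the model. Call an atom *active* while $p_i<N^2$.

Draw independent $\mathcal{CN}(0,I)$ vectors $w_r,w_r'$ for $r=1,\dots,J$. Put $y_r=\hat y+\sqrt J(w_r-\bar w)$, where $\bar w$ is the average of the $w_r$. For $r=1,\dots,J$, perform the following round.

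1. **Balance.** While some active atom has $p_i\ell_i<q_i$, double $p_i$ for the first such atom, and recompute $R$ and all $\ell_i$.
2. **Mask and whiten.** Form
$$v_r=y_r+(\tau_r^2R-JI)^{1/2}w_r',\qquad d=\frac{R^{-1/2}v_r}{\tau_r},\qquad \phi_i=\frac{R^{-1/2}g_i}{\sqrt{\ell_i}}.$$
Let $\Phi$ be the matrix with unit columns $\phi_i$.
3. **Promote.** For each active atom with $|\phi_i^*d|>2\theta$, multiply $q_i$ by $\Lambda$.
4. **Fit.** By a deterministic method, find $\hat\beta$ that minimizes
$$\tfrac12\|d-\Phi\beta\|^2+2\theta\|\beta\|_1\tag{6}$$
to within an additive error of $1$. Simultaneously for all $i$, add $|\hat\beta_i|/\ell_i$ to $p_i$ and $|\hat\beta_i|$ to $q_i$.

After round $J$, recompute $R$ and the $\ell_i$. Place each index $i$ in a set $S$, independently, with probability $\pi_i=\min\{1,72Lp_i\ell_i\}$. Let $\Pi$ be the orthogonal projection onto the span of $\{g_i:i\in S\}$. Return $R$ and $\tilde y=\Pi\hat y$, expressed in a linearly independent subset of these atoms.

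**Theorem 3.** *Under (2) and (4), this algorithm uses an expected number of arithmetic operations that is polynomial in $N$. For an absolute constant $C$, each of*
$$\mathbb E\|\tilde y-y\|^2,\qquad \mathbb E|S|,\qquad \mathbb E\operatorname{Tr}(I-R^{-1})$$
*is at most $\kappa\mathrm e^{C\lambda}$. Moreover, $\mathbb E\,s_k\|R^{-1/2}g_{i_k}\|\le\mathrm e^{C\lambda}$ for every $k$.*

We count real arithmetic operations, including square roots and random draws. Cholesky factors can replace the matrix square roots without changing the distribution of the output.

Each power is doubled $O(L)$ times in total. In Step 4 we have $\|\Phi\|^2\le N$, and every minimizer has norm at most $\|d\|^2$. After $m$ proximal gradient steps from zero, the objective error is therefore at most $N\|d\|^4/(2m)$ [25, Theorem 3.1]. By (7) below, $\|d\|$ is at most $\|y\|$ plus the norm of a standard Gaussian vector. This proves the claim on running time.

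### B. Analysis of the estimator

A subscript $r$ denotes the value after Step 1 of round $r$, and $R$ denotes the final matrix. Each $R_r$ is a function of $v_1,\dots,v_{r-1}$, and $R_1\preceq\cdots\preceq R_J\preceq R$.

The vectors $y_r-y$ are jointly circular Gaussian, with cross-covariances
$$I+J(\delta_{rr'}-1/J)I=J\delta_{rr'}I.$$
They are therefore independent of each other, and they are independent of the amplitudes. It follows that
$$z_r:=R_r^{-1/2}(v_r-y)/\tau_r\sim\mathcal{CN}(0,I)\tag{7}$$
is independent of the amplitudes and of $v_1,\dots,v_{r-1}$.

Let $\mathcal E$ be the event that $|\phi_{i,r}^*z_r|\le\theta$ for all $i,r$ and $|\xi_k|\le\theta$ for all $k$. A union bound gives
$$\Pr(\mathcal E^c)\le NJ\mathrm e^{-\theta^2}+K\mathrm e^{-\theta^2/2}\le N^{-8}.\tag{8}$$
Define
$$u_{k,r}=\frac{s_k^2\,\ell_{i_k,r}}{\tau_r^2},\qquad H_{k,r}=1+\sum_{j\le r}u_{k,j},\qquad B=\sum_k\frac{|a_k|}{s_k}\sqrt{H_{k,J}}.$$
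The number $u_{k,r}$ has two roles. It measures the size of the $k$-th component in the whitened problem (6). It is also the precision with which round $r$ observes $\xi_k$. The first role leads to a deterministic bound.

**Lemma 1.** *Put $E=6\theta B+2$. On $\mathcal E$,*
$$y^*R^{-1}y\le JE,\qquad \operatorname{Tr}(I-R^{-1})\le6J\Lambda bE.$$

The proof is in Appendix A.

The main difficulty is to bound $B$. Since $R_r$ depends on the data, large whitened components may cancel one another and escape promotion. The masking noise limits this effect. If a round observes $\xi_k$ much more precisely than all earlier rounds together, then $R_r$ cannot have been tuned to $\xi_k$ at that precision. Atom $i_k$ is then likely to be promoted. An atom can be promoted only about $L/\lambda$ times before it becomes inactive. Appendix B turns this argument into the following estimate.

**Lemma 2.** *For every $k$, $\ \mathbb E[\mathbf 1_{\mathcal E}\sqrt{H_{k,J}}\,]\le\mathrm e^{O(\lambda)}$, with an absolute implied constant.*

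The last lemma, proved in Appendix C, passes from $R$ to a sparse fit.

**Lemma 3.** *Conditionally on the $J$ rounds, $I-\Pi\preceq2R^{-1}$ with probability at least $1-N^{-8}$. In addition,*
$$\mathbb E|S|\le72L\,\mathbb E\operatorname{Tr}(I-R^{-1}),\qquad \mathbb E\|\Pi e\|^2\le6L\,\mathbb E|S|+1.$$

*Proof of Theorem 3.* On $\mathcal E$ we have $|a_k|/s_k\le\theta(1+|m_k|/s_k)$. Lemma 2 therefore gives $\mathbb E[\mathbf 1_{\mathcal E}B]\le\kappa\mathrm e^{O(\lambda)}$.

The trace in (5) never exceeds $M$. Lemma 1 and (8) thus bound its mean by $\kappa\mathrm e^{O(\lambda)}$. Lemma 3 gives a bound of the same form for $\mathbb E|S|$ and $\mathbb E\|\Pi e\|^2$.

Next,
$$\|\tilde y-y\|^2=y^*(I-\Pi)y+\|\Pi e\|^2.\tag{9}$$
Outside an event of probability at most $2N^{-8}$, the first term is at most $2JE\mathbf 1_{\mathcal E}$. On that event it is at most $\|y\|^2$. Since $(\mathbb E\|y\|^4)^{1/4}\le2N^2$, the Cauchy–Schwarz inequality bounds the contribution of that event by a constant. This proves the error bound.

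Finally,
$$s_k\|R^{-1/2}g_{i_k}\|\le\min\{N,\ \tau_J\sqrt{u_{k,J}}\}\le\min\{N,\sqrt{JH_{k,J}}\}.$$
Lemma 2 and (8) complete the proof. ∎

Appendix D deduces Theorems 1 and 2 by taking the $g_i$ from a fine frequency grid.

## III. Performance limits

### A. A bound for all estimators

Take $m_k=0$ and complex Gaussian $\xi_k$, so that $\kappa=K$. Let $\mu_j$ be the nonzero eigenvalues of $\sum_ks_k^2\gamma(f_k)\gamma^*(f_k)$. Even when the $f_k$ and $s_k$ are known, the least possible mean squared error is that of the Wiener filter:
$$\sum_j\frac{\mu_j\sigma^2}{\mu_j+\sigma^2}.$$
This is at least $K\sigma^2/2$ whenever $K$ eigenvalues exceed $\sigma^2$. In every such case, Theorem 1 is optimal up to the factor $2\Gamma$.

### B. Comparison with atomic norm denoising

Let $\|x\|_{\mathcal A}$ be the infimum of $\sum_l|c_l|$ over all representations $x=\sum_lc_l\gamma(f_l)$ with frequencies in the band. The BPDN estimator of [1, eq. (15)] is
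$$x_\varrho=\arg\min_x\ \tfrac12\|\hat y-x\|^2+\varrho\|x\|_{\mathcal A}.$$
The lasso is known to miss the optimal rate on some correlated designs [26]. The following example shows that $x_\varrho$ can miss it under our amplitude model, however $\varrho$ is chosen.

**Proposition 1.** *Let $t_j=j-1$, $K=2$, $f_1=0$ and $f_2=M^{-3}$. Let $a_k=M^4\sigma\xi_k$ with standard complex Gaussian $\xi_k$. With probability tending to one as $M\to\infty$,*
$$\|x_\varrho-y\|^2\ge M\sigma^2/4\qquad\text{for all }\varrho>0.$$

The proof is in Appendix E. For the same data, Theorem 1 with $n=M^4$ gives mean squared error at most $M^{o(1)}\sigma^2$.

## IV. Conclusions

For random amplitudes of the form (2), a known noise level and a polynomial signal-to-noise ratio, line spectra can be denoised in polynomial time with error at most $\kappa\sigma^2n^{o(1)}$. No condition is needed on the geometry of the instants or of the frequencies. The proof applies to any dictionary.

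Three questions remain open. We do not know whether $\Gamma$ can be reduced to a power of $\ln n$. We do not know whether the Fourier structure permits fully deterministic amplitudes. It would also be useful to replace our internal grid by the gridless parameterization of [1].

## Appendix

### A. Proof of Lemma 1

*The fit.* Fix a round $r$, and let $\beta^\circ$ have entries
$$\beta_i^\circ=\tau_r^{-1}\sqrt{\ell_{i,r}}\sum_{k:\,i_k=i}a_k.$$
Then $d=\Phi\beta^\circ+z_r$, and
$$\|\beta^\circ\|_1\le\sum_k\frac{|a_k|}{s_k}\sqrt{u_{k,r}}\le B.$$
Compare the values of (6) at $\hat\beta$ and $\beta^\circ$. Since $\|\Phi^*z_r\|_\infty\le\theta$ on $\mathcal E$,
$$\tfrac12\|\Phi(\hat\beta-\beta^\circ)\|^2+2\theta\|\hat\beta\|_1\le\theta(\|\hat\beta\|_1+B)+2\theta B+1.$$
Hence
$$\|\Phi(\hat\beta-\beta^\circ)\|^2+\|\hat\beta\|_1\le E.\tag{10}$$

After Step 4 the model matrix is $GG^*$, where $G$ consists of the block $R_r^{1/2}$ followed by the columns $(|\hat\beta_i|/\ell_{i,r})^{1/2}g_i$. We have
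$$y=\tau_rR_r^{1/2}\Phi(\beta^\circ-\hat\beta)+\tau_r\sum_i\hat\beta_i\,g_i/\sqrt{\ell_{i,r}}.$$
By (10), this is a representation $y=Gc$ with $\|c\|^2\le\tau_r^2E$. As $G^*(GG^*)^{-1}G$ is an orthogonal projection,
$$y^*(GG^*)^{-1}y\le\tau_r^2E.\tag{11}$$
Later increases of the powers preserve this bound. Taking $r=J$ proves the first assertion.

*The budgets.* The inequality $p_i\ell_i\le2q_i$ holds initially, and every step preserves it:

- Increasing any power can only decrease each $\ell_i$.
- Step 1 doubles $p_i$ only when $p_i\ell_i<q_i$.
- Step 3 changes only the budgets, and increases them.
- Step 4 increases $p_i\ell_i$ by at most $|\hat\beta_i|$, and increases $q_i$ by exactly that amount.

By (5), it remains to bound $\sum_iq_i$.

Let $P$ be the set promoted in round $r$, and put $x=R_r^{-1/2}y/\tau_r$. Each $i\in P$ is active, so its budget before promotion satisfies $q_i\le p_i\ell_i$. On $\mathcal E$ it also satisfies $|\phi_i^*x|>\theta\ge1$. Since
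$$\sum_ip_i\ell_i\phi_i\phi_i^*=I-R_r^{-1}\preceq I,$$
we obtain
$$\sum_{i\in P}q_i\le\sum_ip_i\ell_i|\phi_i^*x|^2\le\|x\|^2.$$
For $r\ge2$, inequality (11) from the preceding round gives $\|x\|^2\le bE$. For $r=1$, the entire budget is $1\le bE$.

In each round, Step 3 therefore adds at most $\Lambda bE$ to the total budget. By (10), Step 4 adds at most $E$. The final total is at most $1+J(\Lambda b+1)E\le3J\Lambda bE$, which proves the second assertion. ∎

### B. Proof of Lemma 2

Fix $k$ and omit it from the notation. Write $g=g_{i_k}$ and $\psi_r=\phi_{i_k,r}$. Write $y=y^\flat+s\xi g$, so that $y^\flat$ depends only on the other amplitudes. Let $\mathcal G_r$ be the $\sigma$-field generated by those amplitudes and $v_1,\dots,v_r$.

The quantities $R_r,\psi_r,u_r,H_r$ are $\mathcal G_{r-1}$-measurable. So is the event that the atom is active after Step 1 of round $r$.

*1) The conditional law of $\xi$.* By (7), the conditional density of $v_j$, given the amplitudes and the earlier observations, is
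$$c_j\exp\{-\|R_j^{-1/2}(v_j-y)\|^2/\tau_j^2\}.$$
Here $c_j$ and $R_j$ depend only on $v_1,\dots,v_{j-1}$. Also $R_j^{-1/2}sg/\tau_j=\sqrt{u_j}\,\psi_j$. By Bayes' formula, the law of $\xi$ given $\mathcal G_r$ has density, relative to its original law, proportional to
$$\exp\{-(H_r-1)|\xi|^2+2\operatorname{Re}(\bar\xi W_r)\},\tag{12}$$
where
$$W_r=\sum_{j\le r}\sqrt{u_j}\;\psi_j^*R_j^{-1/2}(v_j-y^\flat)/\tau_j$$
is $\mathcal G_r$-measurable.

Substituting (7) gives $W_r=\sum_{j\le r}(u_j\xi+\sqrt{u_j}\,\psi_j^*z_j)$. Both $u_j$ and $\sqrt{u_j}$ are at most $H_r$. Consequently the event
$$\mathcal E_r=\{|W_j|\le2\theta JH_j\text{ for all }j\le r\}\in\mathcal G_r$$
contains $\mathcal E$.

Put $A=15\sqrt{\theta J}$. We claim that on $\mathcal E_r$, every disc $D$ of radius $\varepsilon$ satisfies
$$\Pr(\xi\in D\mid\mathcal G_r)\le A\varepsilon\sqrt{H_r}.\tag{13}$$

If $\xi$ is complex Gaussian, its conditional law is complex Gaussian with variance $1/H_r$. The probability is then at most $\min\{1,\varepsilon^2H_r\}\le\varepsilon\sqrt{H_r}$.

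If $\xi$ is real Gaussian, its conditional density is at most $\sqrt{H_r/\pi}$. The disc meets the real line in an interval of length at most $2\varepsilon$.

If $\xi$ is uniform on the circle, let $\alpha$ be its angle measured from $\arg W_r$. By (12), the density of $\alpha$ is proportional to $\exp\{2|W_r|(\cos\alpha-1)\}$. This function is at most $1$, and it is at least $\mathrm e^{-1}$ when $|\alpha|\le(1+|W_r|)^{-1/2}$. The normalized density is therefore at most $(\mathrm e/2)\sqrt{1+|W_r|}$. The disc meets the circle in an arc of length at most $2\pi\varepsilon$. The probability is thus at most $\pi\mathrm e\,\varepsilon\sqrt{3\theta JH_r}$.

This proves (13) in all three cases.

*2) One round.* We have $u_1\le N^2/\tau_1^2\le1$. Since $R_r$ increases with $r$, we also have $u_r\le bu_{r-1}$ for $r\ge2$. Hence
$$H_r\le(1+b)H_{r-1}\qquad\text{for all }r\ge1.\tag{14}$$
Let $F_r$ count the promotions of the atom in rounds $1,\dots,r$, and put
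$$Z_r=\mathbf 1_{\mathcal E_r}\sqrt{H_r}\,(1+b)^{-F_r/2},\qquad Z_0=1.$$
We show that
$$\mathbb E[Z_r\mid\mathcal G_{r-1}]\le(2+2\theta A)Z_{r-1}.\tag{15}$$
Both sides vanish outside $\mathcal E_{r-1}$, so assume that this event holds.

Suppose first that the atom is inactive. By (5), $\ell_{i_k,r}\le N^{-2}$, so $u_r\le1$ and $Z_r\le\sqrt2\,Z_{r-1}$.

Suppose next that it is active. If it is promoted, (14) gives $Z_r\le Z_{r-1}$. Its test statistic is
$$\psi_r^*d=\psi_r^*R_r^{-1/2}y^\flat/\tau_r+\sqrt{u_r}\,\xi+\psi_r^*z_r.$$
Condition also on $z_r$, which does not change the conditional law of $\xi$. The atom escapes promotion only if $\xi$ lies in a specified disc of radius $2\theta/\sqrt{u_r}$. By (13), the probability $\delta$ of this event given $\mathcal G_{r-1}$ satisfies
$$\delta\le\min\{1,\ 2\theta A\sqrt{H_{r-1}/u_r}\}.$$
Its contribution to the left side of (15) is at most
$$Z_{r-1}\,\delta\sqrt{H_r/H_{r-1}}\le Z_{r-1}\,\delta\big(1+\sqrt{u_r/H_{r-1}}\big)\le(1+2\theta A)Z_{r-1}.$$
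Adding the two contributions proves (15).

*3) Counting promotions.* Just before its $F$-th promotion, the atom has budget at least $\Lambda^{F-1}/N$. It is active and Step 1 has ended, so this budget is at most $p_{i_k}\ell_{i_k}<1$. Hence $F_J\le1+L/\lambda$. Iterating (15) gives
$$\mathbb E[\mathbf 1_{\mathcal E}\sqrt{H_J}\,]\le(2+2\theta A)^J(1+b)^{(1+L/\lambda)/2}.$$
The logarithm of the first factor is $O(J\ln L)=O(\lambda)$. The logarithm of the second is $O((L/\lambda)\ln b)=O(\lambda)$. ∎

### C. Proof of Lemma 3

We use the following case of the matrix Chernoff inequality [27, Theorem 1.1]. Suppose independent positive semidefinite $M\times M$ matrices have norms at most $\rho$, and their sum has mean $I$. Then the sum is $\succeq I/2$, except with probability at most $M\mathrm e^{-1/(8\rho)}$.

Condition on the $J$ rounds and put
$$R_S=I+\sum_{i\in S}(p_i/\pi_i)g_ig_i^*.$$
The matrix $R^{-1/2}R_SR^{-1/2}$ has mean $I$. Each term with $\pi_i<1$ has norm at most $p_i\ell_i/\pi_i=1/(72L)$. The other terms are deterministic and can be split into pieces of at most that norm. Therefore $R_S\succeq R/2$, except with probability at most $M\mathrm e^{-9L}\le N^{-8}$.

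The matrix $R_S$ acts as the identity on the orthogonal complement of the selected atoms. Thus $I-\Pi\preceq R_S^{-1}\preceq2R^{-1}$ on this event.

The bound on $\mathbb E|S|$ follows from (5).

For a fixed index set $S'$, let $\Pi_{S'}$ be the corresponding projection. Then $\mathbb E\exp(\|\Pi_{S'}e\|^2/2)\le2^{|S'|}$. By Jensen's inequality,
$$\mathbb E\max_{S'}\big(\|\Pi_{S'}e\|^2-6L|S'|\big)\le2\ln\sum_{S'}(2N^{-3})^{|S'|}=2N\ln(1+2N^{-3})\le1.$$
The maximum includes $S'=S$, which proves the last assertion. ∎

### D. Proofs of Theorems 1 and 2

Normalize $\sigma=1$. Let $N=n^{12}$, and run the algorithm of Section II with
$$g_i=\gamma(\tilde f_i)/\sqrt M,\qquad \tilde f_i=-\tfrac12+(i-\tfrac12)/N.$$
The argument for the running time uses only (7) and the moments of $\|y\|$, so it applies unchanged.

Let $\tilde f_{i_k}$ be a grid point nearest to $f_k$, and put $y'=\sum_ka_k\gamma(\tilde f_{i_k})$. By (3),
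$$\|\gamma(f_k)-\gamma(\tilde f_{i_k})\|\le\frac{\pi n^{3/2}}N,\qquad (\mathbb E\|y-y'\|^2)^{1/2}\le\frac{\pi n^{7/2}}N\le n^{-8}.\tag{16}$$
The signal $y'$ has the form (4), with amplitudes $\sqrt M a_k$ and the same $\kappa$.

Given the amplitudes, the total variation distance between $\mathcal{CN}(y,I)$ and $\mathcal{CN}(y',I)$ is at most $\|y-y'\|$, by Pinsker's inequality. We can therefore couple the runs of the algorithm for $y$ and $y'$ so that their outputs agree, except on an event of probability at most $n^{-8}$.

We always have $\hat K\le M$, $\operatorname{Tr}(I-R^{-1})\le M$ and $s_k\|R^{-1/2}\gamma(f_k)\|\le n^{3/2}$. By (9), the squared error is at most $\|y\|^2+\|e\|^2$, whose root mean square is $O(n^4)$. The exceptional event thus contributes $O(1)$ to the mean of each of these four quantities.

Theorem 3, together with (16), now shows that $\mathbb E\hat K$, $\mathbb E\|\tilde y-y\|^2$ and $\mathbb E\operatorname{Tr}(I-R^{-1})$ are at most $\kappa\mathrm e^{O(\lambda)}$. It also gives
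$$\mathbb E\,s_k\|R^{-1/2}\gamma(f_k)\|\le\mathrm e^{O(\lambda)}.\tag{17}$$
Since $\lambda=O((\ln n)^{2/3}(\ln\ln n)^{1/3})$, Theorem 1 follows.

If $f_k\notin\mathcal U$, the variable in (17) exceeds $s_k\sqrt{M/2}$. Markov's inequality gives the first bound in Theorem 2.

For the second bound, the function $(\sin(\pi f)/(\pi f))^2$ is at least $4/\pi^2$ on the band. Its Fourier transform is $(1-|t|)_+$. Hence
$$\int_{-1/2}^{1/2}\gamma(f)\gamma^*(f)\,\mathrm df\preceq\frac{\pi^2}4\big[(1-|t_j-t_l|)_+\big]_{j,l}\preceq5\nu I,$$
because each row of the bracketed matrix has sum at most $2\nu$. The function $\gamma^*(f)(I-R^{-1})\gamma(f)$ is nonnegative, and it is at least $M/2$ on $\mathcal U$. Integrating it gives
$$|\mathcal U|\le\frac{10\nu}M\operatorname{Tr}(I-R^{-1}).$$
Taking expectations completes the proof. ∎

### E. Proof of Proposition 1

Normalize $\sigma=1$. Put $\Delta=M^{-3}$, $a=a_1+a_2$ and $c=a_2/a$. Almost surely $a\ne0$ and $\operatorname{Im}c\ne0$. By dominated convergence, it suffices to prove the claim for fixed $\xi_1,\xi_2$ with these properties. Constants below may depend on them, but not on $\varrho$.

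Define $y_0(t)=a\,\mathrm e^{\mathrm i2\pi c\Delta t}$ for $t=0,\dots,M-1$. Since $y(t)=a\{1+c(\mathrm e^{\mathrm i2\pi\Delta t}-1)\}$, Taylor's formula gives
$$\|y-y_0\|=O(|a|\Delta^2M^{5/2})=O(\sqrt M).$$

Reversing the order of the samples preserves the atomic norm and the law of the noise. After doing so if necessary, we may write
$$y_0(t)=a_0\rho^t\mathrm e^{\mathrm i2\pi f_0t},\qquad 0<\rho<1,\qquad |a_0|(1-\rho)\ge c_0M,$$
with $f_0$ real and $c_0>0$. Then $y_0=a_0\int\gamma(f)P(f)\,\mathrm df$, where $P$ is the Poisson kernel centered at $f_0$. It is a probability density on the band, and $P\ge(1-\rho)/2$.

Let $h_0$ be $a_0/|a_0|$ times the first coordinate vector. Suppose that $|h^*\gamma(f)|\le1$ on the band, and put $Q(f)=(a_0/|a_0|)h^*\gamma(f)$. Using $|1-Q|^2\le2(1-\operatorname{Re}Q)$ and Parseval's identity,
$$\operatorname{Re}\,(h_0-h)^*y_0=|a_0|\int(1-\operatorname{Re}Q)P\,\mathrm df\ge\frac{c_0M}4\|h-h_0\|^2.\tag{18}$$

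The optimality condition for $x_\varrho$ provides such a vector $h$ with
$$\hat y-x_\varrho=\varrho h,\qquad \operatorname{Re}h^*x_\varrho=\|x_\varrho\|_{\mathcal A}\ge\operatorname{Re}h_0^*x_\varrho.$$
Combining this with (18) gives
$$\|h-h_0\|\le\frac{4\|x_\varrho-y_0\|}{c_0M}.$$

With probability tending to one, $\|e\|\le2\sqrt M$ and the last $M-1$ coordinates of $e$ have norm at least $\frac34\sqrt M$. On this event, suppose that $\|x_\varrho-y\|<\frac12\sqrt M$ for some $\varrho$. Then $\|h-h_0\|=O(M^{-1/2})$.

The identity $\varrho h=e-(x_\varrho-y)$ now gives $\varrho=O(\sqrt M)$. The last $M-1$ coordinates of $\varrho h$ therefore have norm $O(1)$. The same identity shows that their norm is at least $\frac14\sqrt M$. This is a contradiction for large $M$. ∎
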